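# Network Revenue Management with Demand Learning and Fair Resource-Consumption Balancing under Arbitrary Demand Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for price-based network revenue management (NRM) usually assume that demand fluctuates around a fixed curve. When the environment may change arbitrarily, resource constraints rule out sublinear regret in general, because the seller cannot tell whether to spend inventory or save it. We show that this obstruction disappears in the standard linear demand model, provided that the price range is wide enough to offset the shocks. An adaptive adversary may reset the demand intercept in every period. The slope matrix is unknown, the inventory constraints are hard, and the objective includes a concave balancing regularizer. With $N$ products and $T$ periods, a polynomial-time policy has regret $\widetilde O(N^2\sqrt T)$ against the best price in hindsight, with no budget on the variation of demand. The policy learns a markup over the shadow cost instead of a price. The method extends to nonparametric convex demand. Lower bounds show that no policy can always beat our benchmark, and that narrow price ranges, changing slopes and concave demand can each force linear regret.

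## 1. Introduction

In network revenue management, a retailer prices several products that draw on shared, finite resources (Gallego and van Ryzin 1997). Chen, Lyu, Wang and Zhou (2022) added two practical requirements to this model: the demand function must be learned, and the consumption of different resources should be balanced. For linear demand with mean-zero noise, they obtained regret $\widetilde O(N^{5/2}\sqrt T)$ in polynomial time.

Mean-zero noise is a strong assumption in both of their motivating applications.

**Retailing Industry:** Holidays, fashions and competitors' promotions move demand for weeks at a time. These movements are a main reason why suppliers' shares become unbalanced.

**Cloud Computing Industry:** The arrival or loss of a large client shifts the load persistently, and past data may give no warning.

Removing the assumption is generally considered to be expensive. A seller who sees moderate demand today does not know whether tomorrow will be better or worse. For bandits with knapsacks, this *spend-or-save dilemma* forces linear regret against the best fixed decision in hindsight (Immorlica et al. 2022). The literature has therefore turned to competitive ratios, weaker benchmarks, or budgets on the amount of change.

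The main contribution of this paper is to show that none of these concessions is needed when shocks shift a linear demand curve and prices can offset them.

**Example 1.** Consider one product, $T$ units of stock, prices in $[2.5,3.5]$, and mean demand $\alpha_t-p$. An adversary picks each $\alpha_t\in[3.5,4.5]$, so demand can move by half of the target sales rate in either direction. The retailer knows neither the slope nor the intercepts. Our policy has regret $O(\sqrt T)$ against the best price in hindsight. For large $T$, it earns over 97% of what a seller who knows the whole sequence can earn by changing the price in every period.

### 1.1. Main technical challenges

1. A primal-dual policy charges each sale a shadow cost and compares its adjusted revenue with that of a fixed price. The shadow cost rises when demand is high, which is when a fixed price sells most. This covariance can be of order $T$, so low regret against fixed prices is not enough.
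2. The balancing regularizer and the inventory constraints are not smooth. A small error in predicted consumption can cause a first-order loss.
3. The price that the policy wants may be outside the allowed range. With cross-price effects, the appropriate correction depends on the unknown slope matrix.

### 1.2. Our contributions

First, we change the comparator. For every fixed price there is a fixed *markup over the shadow cost* whose adjusted revenue does not depend on the shadow cost. Summed over the season, this adjusted revenue equals the revenue of the fixed price. The covariance term thus vanishes.

Second, we learn the markup and the correction at the price limits by one online regression. Theorem 1 bounds the regret by $\widetilde O(N^2\sqrt T)$ plus a multiple of $\Delta$, which measures the part of the shocks that allowed prices cannot offset. The bound depends on the curvature of revenue. Theorem 2 removes this dependence, at the rate $\widetilde O(N^{5/2}\sqrt T)$ and without computational efficiency.

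Third, we treat nonparametric demand curves that are convex and have concave profit. Theorem 3 gives square-root regret plus a term that depends only on how the *slopes* vary over time.

Finally, Theorem 4 shows that the two extra terms are necessary, that convexity cannot be dropped, and that the benchmark cannot be raised.

### 1.3. Related Works

**NRM with demand learning.** Besbes and Zeevi (2012), Ferreira et al. (2018), Chen et al. (2022) and Miao and Wang (2024) assume a fixed demand curve. Pricing under changing demand has been studied without inventory constraints by den Boer (2015), Keskin and Zeevi (2017) and Mueller et al. (2019). Zhang et al. (2026) let inventory be adversarial but keep the demand law fixed.

**Resource constraints in changing environments.** Mannor et al. (2009) and Immorlica et al. (2022) proved the general impossibility results. The latter paper and Balseiro et al. (2021) give competitive ratios. The regret bounds of Jiang et al. (2020) and Liu et al. (2022) grow with the total deviation of the environment from its average, which can be of order $T$ in Example 1. Other work changes the benchmark (Liakopoulos et al. 2019, Valls et al. 2020, Braverman et al. 2025). Slivkins et al. (2024) compete with a benchmark that is feasible in every period, at a cost that grows with the number of changes. We know of no earlier sublinear regret bound for NRM against the hindsight price under unrestricted variation of the intercept.

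**Online learning with global objectives.** Even-Dar et al. (2009) and Bernstein and Shimkin (2015) study games with known payoffs and observed moves. They show that a hindsight value is attainable when it is convex in the opponent's average move. Our result agrees with this principle: without price limits, the hindsight value is a maximum of affine functions of the average intercept. Their methods would require the slope matrix and the set of possible shocks.

We use several known tools. The dual step follows Balseiro et al. (2021) and Chen et al. (2022). The markup is the classical one of Lerner (1934). Random prices serve as instruments, as in Nambiar et al. (2019). The regression is the online Newton step of Hazan et al. (2007). The use of curvature to make estimation error second order under adversarial disturbances also appears in online control (Simchowitz 2020).

### 1.4. Notations

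The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\operatorname{dist}$ denotes Euclidean distance. For a matrix, $\|A\|_\infty$ is the largest $\ell_1$ norm of a row, and $\|W\|_\Lambda^2=\operatorname{tr}(W\Lambda W^\top)$. We write $[m\,|\,K]$ for the matrix $K$ with the column $m$ placed in front, and $x^+=\max\{x,0\}$. The superscript "av" denotes an average over all $T$ periods. The notation $\widetilde O$ hides logarithms of $N$, $M$ and $T$.

### 1.5. Organization

Section 2 describes the model. Section 3 presents the algorithm, and Sections 4 and 5 analyze its components. Section 6 states the main result. Section 7 covers nonparametric demand and the lower bounds, and Section 8 concludes. All proofs are in the E-Companion.

## 2. Model Description and Assumptions

A retailer sells $N$ products made from $M$ resources over $T$ periods. The consumption matrix $A\in\mathbb R_+^{M\times N}$ is known. The initial inventory is $T\gamma$, with $\underline\gamma=\min_j\gamma_j>0$. Prices lie in $\mathcal P=[\underline p,\overline p]^N$, where $\underline p\ge0$ and $w=\overline p-\underline p>0$.

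In period $t$, the retailer posts $p_t\in\mathcal P$, observes demand $d_t$, and consumes $Ad_t$. Inventory must remain nonnegative, and the retailer may stop selling permanently. If $\tau$ is the last selling period, the realized objective is

$$
J_{\rm alg}=\sum_{t\le\tau}p_t^\top d_t+T\phi\Big(\frac1T\sum_{t\le\tau}Ad_t\Big).
$$

### 2.1. Assumptions on the Regularizer and the Demand

**Assumption 1.** On $\{s:0\le s\le\gamma\}$, the known regularizer $\phi$ is concave, takes values in $[0,\overline\phi]$, and is $L$-Lipschitz in the $\ell_\infty$ norm.

This covers the max-min, group, range and load-balancing regularizers of Chen et al. (2022). Ordinary NRM is the case $\phi=0$.

**Assumption 2.** Demand is $d_t=D_t(p_t)+\varepsilon_t$, where $D_t(p)=\alpha_t+Bp$.

1. Nature chooses $\alpha_t$ arbitrarily, knowing the past but not the retailer's randomization in period $t$. It does so for all $T$ periods. The retailer never observes $\alpha_t$.
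2. Given the past, $\alpha_t$ and $p_t$, the noise $\varepsilon_t$ has mean zero.
3. We have $d_t\in[0,\overline d]^N$, and $D_t(p)\in[0,\overline d]^N$ for all $p\in\mathcal P$.
4. The unknown matrix $B$, not necessarily symmetric, satisfies $x^\top Bx\le-\lambda\|x\|^2$ for all $x$.

The constants $\overline d$ and $\lambda>0$ are known. The model of Chen et al. (2022) has constant $\alpha_t$.

Put $\overline r=N\overline p\,\overline d$ and $b=\overline d/w$. Item 3 implies $\|B\|_\infty\le b$. Item 4 then gives $\lambda\le b$ and $\|B^{-1}\|\le1/\lambda$.

### 2.2. Performance Measure

Call $p\in\mathcal P$ *feasible* if $AD^{\rm av}(p)\le\gamma$. Feasibility concerns the whole season only. The value of a feasible price is

$$
J(p)=T\big[p^\top D^{\rm av}(p)+\phi(AD^{\rm av}(p))\big].
$$

Whenever we refer to the hindsight optimum, we assume that a feasible price exists. We then let $p^*$ maximize $J$ and write $J_{\rm stat}=J(p^*)$. For constant $\alpha_t$, this is the usual fluid benchmark.

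For a feasible $p$ with average sales $q=D^{\rm av}(p)$, define the *clearing prices* and their total distance from the price range:

$$
z_t=B^{-1}(q-\alpha_t)=p-B^{-1}(\alpha_t-\alpha^{\rm av}),\qquad
\Delta(p)=\sum_{t=1}^T\operatorname{dist}(z_t,\mathcal P).
$$

Thus $D_t(z_t)=q$. Since $z^{\rm av}=p$, we have

$$
J(p)=\sum_{t=1}^Tq^\top z_t+T\phi(Aq).\tag{1}
$$

The condition $\Delta(p)=0$ says that in every period some allowed price would have sold $q$ in expectation. It holds for every feasible price when demand is stationary, and it holds for $p^*$ in Example 1. It does not limit how often the intercept changes.

Two stronger-looking benchmarks are closely related to $J_{\rm stat}$. The first allows a random price together with clairvoyant rejection of orders. The second is the clairvoyant dynamic value

$$
J_{\rm dyn}=\max_{p_1,\dots,p_T\in\mathcal P}\Big\{\sum_tp_t^\top D_t(p_t)+T\phi\Big(\frac1T\sum_tAD_t(p_t)\Big):\ \sum_tAD_t(p_t)\le T\gamma\Big\}.
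$$

**Proposition 1.**

(a) *Suppose that $B_{ij}\ge0$ for $i\ne j$ and that $p^*$ is interior to $\mathcal P$. Let $(p,y)$ be random, with $p\in\mathcal P$, $0\le y\le D^{\rm av}(p)$ and $A\,\mathbb Ey\le\gamma$. Then $T\big(\mathbb E[p^\top y]+\phi(A\,\mathbb Ey)\big)\le J_{\rm stat}$.*

(b) *With $H=-(B+B^\top)/2$, we have $J_{\rm dyn}\le J_{\rm stat}+V/4$, where*

$$
V=\sum_{t=1}^T(\alpha_t-\alpha^{\rm av})^\top H^{-1}(\alpha_t-\alpha^{\rm av}).
$$

In part (a), $y$ is the accepted demand averaged over the season. It includes drawing prices from a fixed distribution until the inventory runs out, which is the fluid form of the standard benchmark for adversarial bandits with knapsacks.

## 3. Primal-dual Type Algorithm with Markup Learning

We first explain the design with $B$ known and no price limits. Let $\mu_t$ be the dual variable of the resources, and let $c_t=A^\top\mu_t$ be the shadow cost of the products. For a sales vector $q$, define the *adjusted revenue*

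$$
\mathcal L_t(q)=(p_t-c_t)^\top d_t+c_t^\top q.
$$

Section 5 shows that it is enough to make the sum of these terms large.

Take a feasible price $p$ with average sales $q$, and ignore the noise. Posting $p$ throughout gives

$$
\sum_t\mathcal L_t(q)=Tp^\top q-\sum_tc_t^\top(\alpha_t-\alpha^{\rm av}).
$$

The last sum is the covariance from Section 1.1. Now define

$$
K^*=-B^{-\top},\qquad m^*=K^*q,
$$

and post $c_t+m^*$ instead. Because $B^\top m^*=-q$,

$$
\mathcal L_t(q)=m^{*\top}\big(\alpha_t+B(c_t+m^*)\big)+c_t^\top q=q^\top z_t.
$$

The shadow cost has cancelled. By Eq. (1), these terms add up to the revenue of $p$, whatever the dual variable does.

When $c_t+m^*$ leaves $\mathcal P$, we subtract a correction $K^*\nu$, where $\nu$ is an outward normal to $\mathcal P$ at the posted price. The next identity covers both cases.

**Lemma 1.** *Let $a,p,c,q,\nu\in\mathbb R^N$. Put $d=a+Bp$, $z=B^{-1}(q-a)$ and $x=c+K^*q-K^*\nu-p$. Then*

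$$
q^\top z-\big[(p-c)^\top d+c^\top q\big]
=x^\top\big(d+B^\top(p-c)-\nu\big)+x^\top Bx+\nu^\top(z-p).\tag{2}
$$

The last term is nonpositive when $z\in\mathcal P$ and $\nu$ is an outward normal at $p$. The vector multiplying $x$ in the first term involves neither $q$ nor $z$, so the retailer can estimate it. As $x$ is affine in $(m^*,K^*)$, the first two terms can be controlled by online regression.

The algorithm uses the constants

$$
C=L+\frac{\overline r+\overline\phi}{\underline\gamma},\qquad R=N\overline p+C\|A\|_\infty,\qquad G=2\big(\sqrt N\,\overline d+bR\big),
$$

$$
\iota=1+\ln(2N^2),\qquad n=\Big\lceil2b\sqrt{NR\iota T/(\lambda\overline d)}\Big\rceil,
$$

and the closed convex set

$$
\mathcal W=\big\{[m\,|\,K]:\ \|m\|\le\sqrt N\,\overline d/\lambda,\ \ K+K^\top\succeq0\big\}.
$$

**Algorithm 1 (Primal-dual pricing with markup learning).** Set $W_{n+1}=0$ and $\Lambda_n=\operatorname{diag}(1,G^2,\dots,G^2)$, a matrix of order $N+1$. For $t=1,\dots,T$:

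1. If some resource has fewer than $\|A\|_\infty\overline d$ units left, stop selling.
2. Compute $\mu_t$ and $s_t$ by Eq. (6), and set $c_t=A^\top\mu_t$.
3. If $t\le n$, post $p_t=p^0+(w/2)\sigma_t$. Here $p^0$ is the center of $\mathcal P$ and $\sigma_t$ is uniform on $\{-1,1\}^N$. After period $n$, compute $\widehat B$ as in Section 4.
4. If $t>n$, write $W_t=[m_t\,|\,K_t]$. Find $p_t\in\mathcal P$ and $\|\nu_t\|\le G$ such that, with $e_t=c_t+m_t-K_t\nu_t-p_t$,
$$
\nu_t^\top(p'-p_t)\le0\ \ \text{for all }p'\in\mathcal P,\qquad \nu_t^\top e_t=G\|e_t\|.\tag{3}
$$
Post $p_t$ and observe $d_t$. Set
$$
g_t=d_t+\widehat B^\top(p_t-c_t)-\nu_t,\qquad \varphi_t=(1,-\nu_t^\top)^\top,\qquad \Lambda_t=\Lambda_{t-1}+\varphi_t\varphi_t^\top,
$$
$$
W_{t+1}=\arg\min_{W\in\mathcal W}\Big\|W-W_t-\frac2\lambda g_t\varphi_t^\top\Lambda_t^{-1}\Big\|_{\Lambda_t}.\tag{4}
$$

If $c_t+m_t\in\mathcal P$, then $p_t=c_t+m_t$ and $\nu_t=0$ solve Eq. (3). The algorithm never estimates the intercept. It uses $\widehat B$ only in the regression, and it updates the dual variable from realized consumption. This avoids the first-order loss described in Section 1.1.

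## 4. Slope and Markup Estimation

Let $\widetilde B=\frac2{nw}\sum_{t\le n}d_t\sigma_t^\top$. Obtain $\widehat B$ by projecting each row of $\widetilde B$ onto the Euclidean ball of radius $b$.

The dual update keeps $\|\mu_t\|_1\le C$, so $\|p_t-c_t\|_1\le R$. It follows that

$$
\|d_t+\widehat B^\top(p_t-c_t)\|\le G/2.\tag{5}
$$

**Lemma 2.** *Let $\zeta_t=(B-\widehat B)^\top(p_t-c_t)$. Then*

$$
\mathbb E\sum_{n<t\le\tau}\|\zeta_t\|^2\le\frac{8Nb^2R^2\iota T}{n}.
$$

### 4.1. Efficient Primal Update

**Lemma 3.** *Eq. (3) has a solution, and its solutions are the minimizers of a convex program. Every solution satisfies $\lambda\|e_t\|\le G/2$.*

Each period thus requires at most three convex programs of polynomial size, for $s_t$, $p_t$ and $W_{t+1}$. As in Chen et al. (2022), we treat convex programs as solvable in polynomial time and ignore round-off.

### 4.2. Learning the Markup

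**Lemma 4.** *On every sample path, for every $q\in[0,\overline d]^N$, the vectors $y_t=\big([K^*q\,|\,K^*]-W_t\big)\varphi_t$ satisfy*

$$
\sum_{n<t\le\tau}\Big(g_t^\top y_t-\frac\lambda4\|y_t\|^2\Big)\le\frac{3(N+1)G^2}{\lambda}\ln(1+T).
$$

## 5. Closed-form Dual Update

We use exponentiated gradient with positive and negative weights (Kivinen and Warmuth 1997). Let

$$
\overline g=\max\{\|\gamma\|_\infty,\|A\|_\infty\overline d\},\qquad \eta=\frac1{\overline g}\sqrt{\frac{2\ln(2M)}T},\qquad Q_t=\sum_{u<t}(Ad_u-s_u).
$$

The update is

$$
\mu_{t,j}=\frac{C\sinh(\eta Q_{t,j})}{\sum_{k=1}^M\cosh(\eta Q_{t,k})},\qquad s_t\in\arg\max_{0\le s\le\gamma}\{\phi(s)+\mu_t^\top s\}.\tag{6}
$$

Write $\mathcal R_{\rm D}=C\overline g\big(1+\sqrt{2T\ln(2M)}\big)$.

**Lemma 5.** *Let $U\ge0$ and $C=L+(U+\overline\phi)/\underline\gamma$. Any policy that uses Steps 1 and 2 respects the inventory constraints. On every sample path, for every $q\ge0$ with $Aq\le\gamma$,*

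$$
J_{\rm alg}\ge T\phi(Aq)+\sum_{t\le\tau}\mathcal L_t(q)+(T-\tau)U-\mathcal R_{\rm D}.
$$

Algorithm 1 takes $U=\overline r$.

## 6. Main Result

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 respects the inventory constraints. Against every adaptive choice of intercepts,*

$$
\mathbb E\Big[\sup_{p\ \text{feasible}}\big(J(p)-G\Delta(p)-J_{\rm alg}\big)^+\Big]\le\mathcal R(T),
$$

*where an empty supremum is zero and*

$$
\mathcal R(T)=\mathcal R_{\rm D}+R\overline d+4bR\sqrt{\frac{NR\overline d\,\iota T}{\lambda}}+\frac{2G\overline d\sqrt{NT}}{\lambda}+\frac{3(N+1)G^2\ln(1+T)}{\lambda}.
$$

**Remark 1.** Follow the scaling convention of Chen et al. (2022), and also treat $\lambda$ as a constant. That is, let $\overline p,\overline d,\overline\phi,L,\|A\|_\infty,\|\gamma\|_\infty=O(1)$ and $w,\underline\gamma,\lambda=\Omega(1)$. Then $C,R,G=O(N)$, and

$$
\mathcal R(T)=O\Big(N^2\sqrt{T\log(2N)}+N\sqrt{T\log(2M)}+N^3\log(1+T)\Big).
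$$

For $T\ge N^2$, this is $\widetilde O(N^2\sqrt T)$. For smaller $T$, the trivial bound $O(NT)$ gives the same rate. The dependence on $T$ is $O(\sqrt T)$, which is optimal even for stationary linear demand without constraints (Broder and Rusmevichientong 2012).

Combining Theorem 1 with Proposition 1(b) gives a guarantee against full foresight.

**Corollary 1.** *If $\Delta(p^*)=0$ almost surely, then*

$$
\mathbb E[J_{\rm stat}-J_{\rm alg}]\le\mathcal R(T),\qquad \mathbb E[J_{\rm dyn}-J_{\rm alg}]\le\tfrac14\mathbb EV+\mathcal R(T).
$$

The cost of not knowing the future is therefore quadratic in the size of the shocks. Theorem 4(a) shows that the constant $1/4$ cannot be reduced.

The curvature constant $\lambda$ is not needed for square-root regret if computation is unrestricted.

**Theorem 2.** *Replace item 4 of Assumption 2 by invertibility of $B$, and let $\alpha_1,\dots,\alpha_T$ be any sequence fixed in advance. There is a policy, independent of $B$ and of the sequence, such that every feasible $p$ with $\Delta(p)=0$ satisfies*

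$$
J(p)-\mathbb EJ_{\rm alg}\le\mathcal R_{\rm D}+2R\overline d+4R\overline d\,(N+1)^{3/2}\sqrt{T\ln(2NT+1)}.
$$

This is the rate $\widetilde O(N^{5/2}\sqrt T)$ that Chen et al. (2022) proved for stationary demand. The policy takes time exponential in $N^2$.

## 7. Nonparametric Demand and Lower Bounds

### 7.1. Convex Demand Curves

Let $D_1,\dots,D_T$ be unknown curves fixed in advance, with Jacobians $B_t(p)$. We keep Assumption 1 and items 2 and 3 of Assumption 2. The retailer knows a compact convex set $\mathcal M$ of candidate markups, and the constants $\beta$ and $\lambda$ below.

**Assumption 3.** Each $D_t$ is twice continuously differentiable on $\mathcal P^+=\mathcal P+\mathcal M-\mathcal M$. For all $p\in\mathcal P^+$ and $m\in\mathcal M$, we have $\|B_t(p)\|\le\beta$ and

$$
0\preceq\nabla^2(m^\top D_t)(p)\preceq-B_t(p)-B_t(p)^\top-2\lambda I.
$$

The left inequality says that demand weighted by markups is convex. The right one says that profit is strongly concave in the markup. Linear curves with uniformly negative definite slopes qualify. So do exponential curves $D_{t,i}(p)=e^{a_i-k_ip_i}+\alpha_{t,i}$ with $k_i>0$, when $\mathcal M=\prod_i[0,h_i]$ and $k_ih_i<2$.

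Let $p$ be feasible and $q=D^{\rm av}(p)$. For $0<\rho\le w$, call $p$ *$\rho$-controllable* if both of the following hold.

- Some $m^*\in\mathcal M$ satisfies $B^{\rm av}(p)^\top m^*=-q$.
- For all $t$, $i$ and $p'\in\mathcal P$, we have $D_{t,i}(p')\le q_i$ when $p'_i\ge\overline p-\rho$, and $D_{t,i}(p')\ge q_i$ when $p'_i\le\underline p+\rho$.

For such a price, define the *slope deviation*

$$
\Gamma(p)=\sum_{t=1}^T\big\|(B_t(p)-B^{\rm av}(p))^\top m^*\big\|_1.
$$

It is zero whenever the shocks are additive.

Put $\overline m=\max_{m\in\mathcal M}\|m\|_1$, and let $w^+$ be $w$ plus the $\ell_\infty$ diameter of $\mathcal M$.

**Algorithm 2.** Fix $\delta>0$ and $m_1\in\mathcal M$. Use Steps 1 and 2 of Algorithm 1, with $C$ as in Lemma 5 for $U=\overline r+\overline m\,\overline d$. Let $\widehat p_t$ be the coordinatewise projection of $c_t+m_t$ onto $[\underline p+\delta,\overline p-\delta]^N$. Draw $\xi_t$ uniformly from the unit sphere, post $p_t=\widehat p_t+\delta\xi_t$, and set

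$$
g_t=d_t+\frac N\delta(m_t^\top d_t)\,\xi_t,\qquad m_{t+1}=\operatorname{Proj}_{\mathcal M}\Big(m_t+\frac{g_t}{\lambda t}\Big).
$$

**Theorem 3.** *Under Assumption 3, every $\rho$-controllable price $p$ with $\rho\ge2\delta$ satisfies*

$$
J(p)-\mathbb EJ_{\rm alg}\le\mathcal R_{\rm D}+\frac{\overline d^2}{\lambda}\Big(N+\frac{N^2\overline m^2}{\delta^2}\Big)(1+\ln T)+\frac{6\beta^2\delta^2T}{\lambda}+w^+\Gamma(p).
$$

Take $\delta^2=(N\overline m\,\overline d/\beta)\sqrt{(1+\ln T)/T}$, which meets the condition $2\delta\le\rho$ for large $T$. With $\overline m=O(N)$, $\beta=O(1)$ and the scaling of Remark 1, the regret is $\widetilde O(N^2\sqrt T)+w^+\Gamma(p)$.

### 7.2. Lower Bounds

All our lower bounds use one product, $A=1$, $\phi=0$, no noise, and one change of demand at time $T/2$. They hold even for a retailer who sees the current demand curve before pricing and may reject orders. In each case there are two known scenarios, which agree in the first half.

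**Theorem 4.** *Let $T$ be even. In each case below there are two scenarios such that every policy satisfies the stated inequality in at least one of them.*

(a) **The benchmark cannot be raised.** *In Example 1, with $V>0$,*
$$
\mathbb EJ_{\rm alg}\le J_{\rm stat}=J_{\rm dyn}-V/4.
$$

(b) **Price limits.** *For any $\Delta_0\in(0,T/4]$, with linear demand, a fixed slope and $\Delta(p^*)\le\Delta_0$,*
$$
J_{\rm stat}-\mathbb EJ_{\rm alg}\ge\Delta_0/4.
$$

(c) **Changing slopes.** *For any $\theta\in(0,1/4]$, with linear demand, a $\frac14$-controllable $p^*$ and $\Gamma(p^*)=\theta T/(2\pm\theta)$,*
$$
J_{\rm stat}-\mathbb EJ_{\rm alg}\ge\Gamma(p^*)/8.
$$

(d) **Concave demand.** *Let $D>0$ be any twice continuously differentiable curve with $D'<0$ and $D''<0$ on $\mathcal P$. Let $\gamma=D(z_0)$ for an interior price $z_0>\gamma/|D'(z_0)|$. For additive shocks of any sufficiently small size, there is $\epsilon>0$, independent of $T$, with*
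$$
J_{\rm stat}-\mathbb EJ_{\rm alg}\ge\epsilon T.
$$

## 8. Conclusion

In price-based NRM with linear or convex demand, inventory constraints and fair resource-consumption balancing are compatible with square-root regret under arbitrary additive shocks that prices can offset. The method is to pass changes in the shadow cost through to prices and to learn the markup. The spend-or-save dilemma returns when price limits bind, when slopes change, or when demand is concave.

Two questions remain. We do not know whether a polynomial-time policy can attain a bound free of $\lambda$, as in Theorem 2. We also do not know whether the controllability condition in Theorem 3 can be weakened to the existence of clearing prices.

---

# E-Companion

Throughout, $\mathbb E_t$ conditions on the history and on $D_t$, before the retailer randomizes in period $t$. The event $\{t\le\tau\}$ is known at that point, so stopping at $\tau$ preserves martingale differences.

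## EC.1. Some useful technical lemmas

**Lemma EC.1** (Hartman and Stampacchia 1966). *If $\mathcal X\subset\mathbb R^k$ is nonempty, compact and convex, and $F:\mathcal X\to\mathbb R^k$ is continuous, then some $x\in\mathcal X$ satisfies $F(x)^\top(x'-x)\le0$ for all $x'\in\mathcal X$.*

**Lemma EC.2** (exponential weights; see Cesa-Bianchi and Lugosi 2006). *Given $k$ experts with gains $f_t(i)$, let $P_t(i)\propto\exp(\eta\sum_{u<t}f_u(i))$. For every $\tau$, the regret $\max_i\sum_{t\le\tau}\big(f_t(i)-\sum_jP_t(j)f_t(j)\big)$ is at most*

- *$(\ln k)/\eta+\eta\tau\overline g^2/2$, if all $|f_t(i)|\le\overline g$;*
- *$(\ln k)/\eta+\eta\sum_{t\le\tau}\sum_jP_t(j)f_t(j)^2$, if all $\eta f_t(i)\le1$.*

**Lemma EC.3** (Flaxman et al. 2005). *Let $\xi$ be uniform on the unit sphere of $\mathbb R^N$, and let $v$ be uniform on the unit ball. For continuously differentiable $f$, we have $\mathbb E[(N/\delta)f(x+\delta\xi)\xi]=\mathbb E\nabla f(x+\delta v)$.*

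## EC.2. Proofs Omitted in Sections 2 and 3

**Proof of Proposition 1.** (a) The matrix $-B$ has nonpositive off-diagonal entries, and its eigenvalues have positive real parts. Such a matrix has an entrywise nonnegative inverse (Berman and Plemmons 1994, Chapter 6). Let $P(y)=B^{-1}(y-\alpha^{\rm av})$. Then

$$
P(y)-p=-B^{-1}(D^{\rm av}(p)-y)\ge0,
$$

so $p^\top y\le y^\top P(y)$.

The function $y^\top P(y)$ is concave. By Jensen's inequality, the value in part (a) is at most $T\Psi(\mathbb Ey)$, where $\Psi(y)=y^\top P(y)+\phi(Ay)$.

The function $\Psi$ is concave on $\{y\ge0:Ay\le\gamma\}$. Since $p^*$ is interior, $P$ maps a neighborhood of $D^{\rm av}(p^*)$ into $\mathcal P$. Hence $D^{\rm av}(p^*)$ is a local maximizer of $\Psi$, and therefore a global one.

(b) Take any feasible price sequence. Let $p=p^{\rm av}$ and $x_t=p_t-p$. Its average sales equal $D^{\rm av}(p)$, so $p$ is feasible. Its value is

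$$
J(p)+\sum_t\big[x_t^\top(\alpha_t-\alpha^{\rm av})-x_t^\top Hx_t\big].
$$

Maximizing each summand over $x_t$ gives the claim. ∎

**Proof of Lemma 1.** We have $z-p=K^{*\top}(d-q)$. The left side of Eq. (2) therefore equals

$$
q^\top(z-p)-(p-c)^\top(d-q)=(K^*q+c-p)^\top(d-q)=x^\top(d-q)+\nu^\top(z-p).
$$

Also, $B^\top x=\nu-q-B^\top(p-c)$. Hence $d-q=d+B^\top(p-c)-\nu+B^\top x$, and substitution proves the identity. ∎

## EC.3. Proofs Omitted in Sections 4 and 5

**Proof of Lemma 2.** In an exploration period, $\mathbb E_t[d_t\sigma_t^\top]=(w/2)B$, whatever $\alpha_t$ is. Each entry of $d_t\sigma_t^\top$ lies in $[-\overline d,\overline d]$. Let

$$
X=\frac2{nw}\sum_{t\le\min\{n,\tau\}}\Big(d_t\sigma_t^\top-\frac w2B\Big).
$$

The Azuma–Hoeffding inequality gives $\mathbb P(X_{ij}^2\ge u)\le2e^{-nu/(8b^2)}$. Therefore

$$
\mathbb E\max_{i,j}X_{ij}^2\le\int_0^\infty\min\{1,2N^2e^{-nu/(8b^2)}\}\,du=\frac{8b^2\iota}n.
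$$

If $\tau>n$, then $X=\widetilde B-B$. Projection does not increase the error of a row, since the rows of $B$ lie in the ball. As $\|p_t-c_t\|_1\le R$, we get $\|\zeta_t\|^2\le NR^2\max_{i,j}X_{ij}^2$. Summing over $t$ proves the lemma. ∎

**Proof of Lemma 3.** Drop the time index and write $e=c+m-K\nu-p$. Apply Lemma EC.1 to $F(p,\nu)=(\nu,e)$ on $\mathcal P\times\{\|\nu\|\le G\}$. The resulting point satisfies Eq. (3).

On this set, consider the function

$$
\Big[\max_{p'\in\mathcal P}\nu^\top(p'-p)\Big]+\big[G\|e\|-\nu^\top e\big]
=\max_{p'\in\mathcal P}\nu^\top p'+G\|e\|-\nu^\top(c+m)+\nu^\top K\nu.
$$

Both brackets are nonnegative, and they vanish together exactly at the solutions of Eq. (3). The right side is convex in $(p,\nu)$, because $K+K^\top\succeq0$.

At a solution, $G\|e\|=\nu^\top(c+m-p)-\nu^\top K\nu\le G\|c+m-p\|$. Hence $\lambda\|e\|\le\lambda R+\sqrt N\,\overline d\le G/2$, using $\lambda\le b$. ∎

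**Proof of Lemma 4.** Let $W^*=[K^*q\,|\,K^*]$. For $v=Bu$, we have $v^\top K^*v=-u^\top Bu\ge0$. Also $\|K^*\|\le1/\lambda$. Thus $W^*\in\mathcal W$, and

$$
\|W^*\|_{\Lambda_n}^2=\|K^*q\|^2+G^2\operatorname{tr}(K^*K^{*\top})\le\frac{(N+1)G^2}{\lambda^2}.
$$

The projection in Eq. (4) does not increase the $\Lambda_t$-distance to $W^*$. Expanding the square gives

$$
\|W_{t+1}-W^*\|_{\Lambda_t}^2\le\|W_t-W^*\|_{\Lambda_{t-1}}^2+\|y_t\|^2-\frac4\lambda g_t^\top y_t+\frac4{\lambda^2}\|g_t\|^2\varphi_t^\top\Lambda_t^{-1}\varphi_t.
$$

By Eq. (5), $\|g_t\|\le3G/2$. Moreover,

$$
\varphi_t^\top\Lambda_t^{-1}\varphi_t=1-\frac{\det\Lambda_{t-1}}{\det\Lambda_t}\le\ln\frac{\det\Lambda_t}{\det\Lambda_{t-1}}.
$$

Since $\operatorname{tr}(\Lambda_n^{-1}\Lambda_t)\le N+1+2T$, the AM–GM inequality bounds the sum of these logarithms by $(N+1)\ln(1+T)$.

Multiply the recursion by $\lambda/4$ and telescope. The sum in the lemma is at most

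$$
\frac{(N+1)G^2}{\lambda}\Big(\frac14+\frac94\ln(1+T)\Big),
$$

which implies the stated bound. ∎

**Proof of Lemma 5.** One period uses at most $\|A\|_\infty\overline d$ units of each resource, so Step 1 ensures feasibility. Let $Z=\|Q_{\tau+1}\|_\infty$.

Eq. (6) is $C$ times the mean of exponential weights over the $2M$ signed unit vectors. By Lemma EC.2,

$$
\sum_{t\le\tau}\mu_t^\top(Ad_t-s_t)\ge CZ-C\overline g\sqrt{2T\ln(2M)}.
$$

Lipschitz continuity, concavity and $\phi(0)\ge0$ give

$$
T\phi\Big(\frac1T\sum_{t\le\tau}Ad_t\Big)\ge\sum_{t\le\tau}\phi(s_t)-LZ.
$$

The choice of $s_t$ gives

$$
p_t^\top d_t+\phi(s_t)\ge\mathcal L_t(q)+\phi(Aq)+\mu_t^\top(Ad_t-s_t).
$$

Together these yield

$$
J_{\rm alg}\ge\tau\phi(Aq)+\sum_{t\le\tau}\mathcal L_t(q)+(C-L)Z-C\overline g\sqrt{2T\ln(2M)}.
$$

If $\tau<T$, some resource $j$ has total consumption above $T\gamma_j-\overline g$, while $\sum_{t\le\tau}s_{t,j}\le\tau\gamma_j$. Thus $Z\ge(T-\tau)\underline\gamma-\overline g$. This also holds when $\tau=T$. It follows that $(C-L)Z\ge(T-\tau)(U+\overline\phi)-C\overline g$, which completes the proof. ∎

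## EC.4. Proof of Theorem 1

Fix a sample path and a feasible price $p$. Let $q=D^{\rm av}(p)$, let $z_t$ be the clearing prices, and put $\Delta_t=\operatorname{dist}(z_t,\mathcal P)$.

### Step I: Reducing to the Adjusted Revenue

We have $q^\top z_t\le\overline r+\|q\|\Delta_t\le\overline r+G\Delta_t$. For any posted price, $\mathcal L_t(q)\ge-\|c_t\|_1\overline d$. Hence

$$
q^\top z_t-\mathcal L_t(q)\le R\overline d+G\Delta_t.\tag{7}
$$

Use Eq. (7) in the exploration periods, and the bound on $q^\top z_t$ after $\tau$. Eq. (1) and Lemma 5 then give

$$
J(p)-J_{\rm alg}\le\mathcal R_{\rm D}+nR\overline d+G\sum_{t\le n\text{ or }t>\tau}\Delta_t+\sum_{n<t\le\tau}\big(q^\top z_t-\mathcal L_t(q)\big).\tag{8}
$$

### Step II: Applying the Identity

Let $n<t\le\tau$. Apply Lemma 1 to $p_t,c_t,\nu_t$ with $a=\alpha_t+\varepsilon_t$. The vector $z$ of that lemma is $z_t+K^{*\top}\varepsilon_t$, and its vector $x$ is $x_t=y_t+e_t$. We obtain

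$$
q^\top z_t-\mathcal L_t(q)=x_t^\top(g_t+\zeta_t)+x_t^\top Bx_t+\nu_t^\top(z_t-p_t)+(\nu_t-q)^\top K^{*\top}\varepsilon_t.
$$

Apply the first condition of Eq. (3) to the projection of $z_t$ onto $\mathcal P$. It gives $\nu_t^\top(z_t-p_t)\le G\Delta_t$.

### Step III: Using the Curvature

We have $x_t^\top\zeta_t\le\frac\lambda2\|x_t\|^2+\frac1{2\lambda}\|\zeta_t\|^2$ and $\|x_t\|^2\ge\frac12\|y_t\|^2-\|e_t\|^2$. Therefore

$$
x_t^\top(g_t+\zeta_t)+x_t^\top Bx_t\le\Big(g_t^\top y_t-\frac\lambda4\|y_t\|^2\Big)+\frac{\|\zeta_t\|^2}{2\lambda}+\Big(g_t^\top e_t+\frac\lambda2\|e_t\|^2\Big).
$$

Eqs. (3) and (5) give $g_t^\top e_t\le-\frac G2\|e_t\|$. Lemma 3 gives $\frac\lambda2\|e_t\|^2\le\frac G4\|e_t\|$. The last parenthesis is thus nonpositive.

### Step IV: Putting Things Together

Substitute Steps II and III into Eq. (8), and apply Lemma 4. With all sums over $n<t\le\tau$,

$$
\begin{aligned}
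J(p)-G\Delta(p)-J_{\rm alg}\le{}&\mathcal R_{\rm D}+nR\overline d+\frac{3(N+1)G^2\ln(1+T)}\lambda+\frac1{2\lambda}\sum\|\zeta_t\|^2\\
&+\Big|\sum(K^*\nu_t)^\top\varepsilon_t\Big|+\frac{\sqrt N\,\overline d}\lambda\Big\|\sum\varepsilon_t\Big\|.
\end{aligned}
$$

The right side is nonnegative and does not depend on $p$. It therefore bounds the supremum in the theorem.

The last two sums are martingales, with $\|\varepsilon_t\|\le\sqrt N\,\overline d\le G$ and $\|K^*\nu_t\|\le G/\lambda$. By orthogonality of the increments, each of the last two terms has expectation at most $G\overline d\sqrt{NT}/\lambda$.

Finally, Lemma 2 and the choice of $n$ give

$$
nR\overline d+\frac1{2\lambda}\mathbb E\sum\|\zeta_t\|^2\le nR\overline d+\frac{4Nb^2R^2\iota T}{\lambda n}\le R\overline d+4bR\sqrt{\frac{NR\overline d\,\iota T}\lambda}.
$$

This proves the theorem. ∎

## EC.5. Proof of Theorem 2

We combine exponential weights over pricing rules (Auer et al. 2002) with a linear estimator (Dani et al. 2007). Put $F=R\overline d$ and $f_t(v)=(v-c_t)^\top D_t(v)$, so that $|f_t|\le F$ on $\mathcal P$.

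**The experts.** Take all pairs $(q',B')$ with $q'_i\in\{0,\overline d/T,\dots,\overline d\}$ and $B'_{ij}\in\{kb/(NT):k\in\mathbb Z,\ |k|\le NT\}$. For each pair and each cost $c$, Lemma EC.1 provides a price $\pi(c)\in\mathcal P$ with

$$
\big(q'+B'^\top(\pi(c)-c)\big)^\top(z-\pi(c))\le0\quad\text{for all }z\in\mathcal P.
$$

Break ties lexicographically. The resulting set $\Pi$ of rules has $\ln|\Pi|\le(N+1)^2\ln(2NT+1)$.

Let $q=D^{\rm av}(p)$. Since $D_t(v)-q=B(v-z_t)$, every price $v$ satisfies

$$
q^\top z_t-f_t(v)-c_t^\top q=\big(q+B^\top(v-c_t)\big)^\top(z_t-v).
$$

Let $\pi^*$ be the rule of the grid point nearest to $(q,B)$. Because $z_t\in\mathcal P$,

$$
q^\top z_t-f_t(\pi^*(c_t))-c_t^\top q\le\frac{Nw\overline d+Rbw}T\le\frac{2F}T.\tag{9}
$$

**The policy.** Use Steps 1 and 2 of Algorithm 1. If $T<(N+1)\ln|\Pi|$, post any prices; Eq. (7) and Lemma 5 already give the theorem. Otherwise set

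$$
\eta'=\frac1{2F}\sqrt{\frac{\ln|\Pi|}{(N+1)T}},\qquad \kappa=\eta'F(N+1)\le\frac12.
$$

With probability $\kappa$, post a uniform vertex of $\mathcal P$. Otherwise draw a rule $\pi$ from a distribution $P_t$ and post $\pi(c_t)$.

Let $\chi(v)=\big(1,\frac2w(v-p^0)^\top\big)^\top$ and $\Sigma_t=\mathbb E_t[\chi(p_t)\chi(p_t)^\top]\succeq\kappa I$. Define

$$
\widehat f_t(v)=\big((v-c_t)^\top d_t\big)\;\chi(p_t)^\top\Sigma_t^{-1}\chi(v).
$$

The distribution $P_t$ is given by exponential weights with rate $\eta'$ and gains $\widehat f_t(\pi(c_t))$.

**The analysis.** Since $D_t(v)$ is linear in $\chi(v)$, we have $\mathbb E_t\widehat f_t(v)=f_t(v)$. Also $\eta'|\widehat f_t(v)|\le\eta'F(N+1)/\kappa=1$. Finally,

$$
\mathbb E_t\sum_\pi P_t(\pi)\widehat f_t(\pi(c_t))^2\le F^2\sum_\pi P_t(\pi)\,\chi(\pi(c_t))^\top\Sigma_t^{-1}\chi(\pi(c_t))\le\frac{F^2(N+1)}{1-\kappa}.
$$

Posting random vertices costs at most $2\kappa F$ per period in expectation. Lemma EC.2 therefore gives

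$$
\mathbb E\sum_{t\le\tau}\big(f_t(\pi^*(c_t))-f_t(p_t)\big)\le\frac{\ln|\Pi|}{\eta'}+4\eta'F^2(N+1)T=4F\sqrt{(N+1)T\ln|\Pi|}.
$$

Combine this with Eqs. (1) and (9) and Lemma 5, using $q^\top z_t\le\overline r$ for $t>\tau$. ∎

## EC.6. Proof of Theorem 3

Define

$$
x_t=m^*-m_t,\qquad u_t=c_t+m_t-\widehat p_t,\qquad v_t=(B_t(p)-B^{\rm av}(p))^\top m^*,
$$

$$
\ell_t=q^\top p+m^{*\top}(D_t(p)-q).
$$

Then $\sum_{t=1}^T\ell_t=Tq^\top p$ and $\ell_t\le U$. By Lemma 5,

$$
J(p)-\mathbb EJ_{\rm alg}\le\mathcal R_{\rm D}+\mathbb E\sum_{t\le\tau}\big(\ell_t-\mathbb E_t\mathcal L_t(q)\big).\tag{10}
$$

### Step I: Projection and Exploration

By the definitions,

$$
\mathcal L_t(q)=m_t^\top d_t+\delta\xi_t^\top d_t+(\widehat p_t-m_t)^\top q-u_t^\top(d_t-q).
$$

If $u_{t,i}>0$, then $p_{t,i}\ge\overline p-2\delta$. If $u_{t,i}<0$, then $p_{t,i}\le\underline p+2\delta$. Controllability thus gives $u_t^\top(D_t(p_t)-q)\le0$.

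Convexity gives $\mathbb E_t[m_t^\top d_t]\ge m_t^\top D_t(\widehat p_t)$. The Jacobian bound and $\mathbb E_t\xi_t=0$ give $\mathbb E_t[\delta\xi_t^\top d_t]\ge-\beta\delta^2$. Hence

$$
\mathbb E_t\mathcal L_t(q)\ge m_t^\top D_t(\widehat p_t)+(\widehat p_t-m_t)^\top q-\beta\delta^2.\tag{11}
$$

### Step II: Comparing the Markups

Let $g_t^\circ=D_t(\widehat p_t)+B_t(\widehat p_t)^\top m_t$. By Assumption 3, the function $s\mapsto(m_t+sx_t)^\top D_t(\widehat p_t+sx_t)$ has second derivative at most $-2\lambda\|x_t\|^2$ on $[0,1]$. Therefore

$$
m^{*\top}D_t(\widehat p_t+x_t)\le m_t^\top D_t(\widehat p_t)+x_t^\top g_t^\circ-\lambda\|x_t\|^2.
$$

The convex function $m^{*\top}D_t$ has gradient $v_t-q$ at $p$. Therefore

$$
m^{*\top}D_t(\widehat p_t+x_t)\ge m^{*\top}D_t(p)+(v_t-q)^\top(\widehat p_t+x_t-p).
$$

Combine these two inequalities with Eq. (11). The terms $(\widehat p_t-m_t)^\top q$ cancel. Since $\|\widehat p_t+x_t-p\|_\infty\le w^+$,

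$$
\ell_t-\mathbb E_t\mathcal L_t(q)\le x_t^\top g_t^\circ-\lambda\|x_t\|^2+\beta\delta^2+w^+\|v_t\|_1.\tag{12}
$$

### Step III: Bounding the Learning Error

This step is the usual analysis of bandit gradient ascent for smooth, strongly concave rewards (Agarwal et al. 2010).

Assumption 3 implies $\lambda\le\beta$ and $\|\nabla^2(m_t^\top D_t)\|\le2\beta$. By Lemma EC.3, $\|\mathbb E_tg_t-g_t^\circ\|\le3\beta\delta$. Thus

$$
x_t^\top g_t^\circ-\lambda\|x_t\|^2+\beta\delta^2\le\mathbb E_t\Big[x_t^\top g_t-\frac\lambda2\|x_t\|^2\Big]+\frac{6\beta^2\delta^2}\lambda.
$$

The projected update gives

$$
x_t^\top g_t-\frac\lambda2\|x_t\|^2\le\frac{\lambda(t-1)}2\|x_t\|^2-\frac{\lambda t}2\|x_{t+1}\|^2+\frac{\|g_t\|^2}{2\lambda t}.
$$

The first two terms on the right telescope to a nonpositive number. Also $\|g_t\|^2\le2\overline d^2(N+N^2\overline m^2/\delta^2)$. Substituting into Eqs. (12) and (10) proves the theorem. ∎

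## EC.7. Proof of Theorem 4

In scenario $j\in\{+,-\}$, demand is $D^0$ in the first half and $D^j$ in the second.

**Lemma EC.4.** *Suppose that numbers $z_j$ and $0\le\mu_-<\mu_0<\mu_+$ satisfy, for $j\in\{0,+,-\}$,*

$$
(p-\mu_j)y\le(z_j-\mu_j)\gamma\quad\text{for all }p\in\mathcal P\text{ and }0\le y\le D^j(p).\tag{13}
$$

*Draw the scenario $j$ with probabilities such that $\mathbb E\mu_j=\mu_0$. Then every policy has expected revenue at most $\gamma T\,\mathbb E[(z_0+z_j)/2]$.*

**Proof.** Eq. (13) says that $py\le z_j\gamma+\mu_j(y-\gamma)$. Let the first-half sales be $\gamma T/2+Y$. The second-half sales are then at most $\gamma T/2-Y$. Total revenue is therefore at most

$$
\gamma T(z_0+z_j)/2+(\mu_0-\mu_j)Y.
$$

The last term has mean zero, because $Y$ is independent of $j$. ∎

Suppose that $D^j$ is concave with negative derivative, and that $D^j(z_j)=\gamma$ for some $z_j\in\mathcal P$. Then Eq. (13) holds with

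$$
\mu_j=z_j-\gamma/|(D^j)'(z_j)|.\tag{14}
$$

Indeed, $(p-\mu_j)D^j(p)$ is concave for $p\ge\mu_j$ and stationary at $z_j$. For $p<\mu_j$, the left side of Eq. (13) is nonpositive.

In parts (a) to (c), take $\mathcal P=[2.5,3.5]$, $\gamma=1$ and $D^0(p)=4-p$. Then $z_0=3$ and $\mu_0=2$. All the curves below are nonnegative on $\mathcal P$ and have decreasing revenue there. So $p^*$ is the price whose average sales equal one.

**Part (a).** Take $D^\pm(p)=4\pm\frac12-p$. Then $z_\pm=3\pm\frac12$ and $\mu_\pm=2\pm\frac12$, so the scenarios are equally likely. Lemma EC.4 bounds the expected revenue by $3T$. This is the average of $J_{\rm stat}=(3\pm\frac14)T$ over the scenarios.

The prices $p^*+(\alpha_t-\alpha^{\rm av})/2$ lie in $\mathcal P$ and attain the bound of Proposition 1(b). Thus $J_{\rm dyn}=J_{\rm stat}+V/4$, with $V=T/16$.

**Part (b).** Let $\theta=2\Delta_0/T\le\frac12$. Keep $D^-$ from part (a), and take $D^+(p)=4.5+\theta-p$. Eq. (13) holds with $z_+=\mu_+=3.5$, so scenario $+$ has probability $1/4$.

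In that scenario, $p^*=3.25+\theta/2$ and $\Delta(p^*)=\Delta_0$. Moreover, $J_{\rm stat}-T(z_0+z_+)/2=\Delta_0$. In scenario $-$, both $\Delta(p^*)$ and the corresponding difference are zero. The expected regret is therefore at least $\Delta_0/4$.

**Part (c).** Take $z_\pm=3\pm\frac14$ and $D^\pm(p)=1+(1\pm\theta)(z_\pm-p)$. Eq. (14) gives $0<\mu_-<2<\mu_+$. We have

$$
p^*=3\pm\frac{1\pm\theta}{4(2\pm\theta)},\qquad m^*=\frac2{2\pm\theta},\qquad \Gamma(p^*)=\frac{\theta T}{2\pm\theta}.
$$

With $\mathcal M=[0,2]$, Assumption 3 holds and $p^*$ is $\frac14$-controllable. In both scenarios,

$$
J_{\rm stat}-\frac{T(z_0+z_\pm)}2=\frac{\theta T}{8(2\pm\theta)}=\frac{\Gamma(p^*)}8.
$$

Lemma EC.4 gives the claim.

**Part (d).** For small $a>0$, take $D^0=D$ and $D^\pm=D\pm a$. The function $z(u)=D^{-1}(\gamma-u)$ is strictly increasing and strictly concave near zero. The multiplier $z(u)-\gamma/|D'(z(u))|$ is positive and strictly increasing there. Hence Lemma EC.4 applies with $z_\pm=z(\pm a)$.

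In scenario $\pm$, the fixed price $z(\pm a/2)$ sells exactly $\gamma T$ units. The expected regret is therefore at least $\epsilon T$, where

$$
\epsilon=\gamma\min_{u\in\{a,-a\}}\Big[z(u/2)-\frac{z(0)+z(u)}2\Big].
$$

This number is positive by strict concavity. ∎
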